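# Nearest-Neighbor Conditional Independence Testing with Finite-Sample Level and Second-Order Optimal Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) test conditional independence (CI) by combining a classifier with $k$-nearest-neighbor sampling. They state an approximate type I error bound given $(\mathbf Y,\mathbf Z)$, together with consistency. We modify their test so that its conditional type I error is at most $\alpha$ for every sample size $n$ and every dimension $d$ of $Z$, assuming only that the law of $X$ given $Z$ is Lipschitz. The modified test is consistent against every alternative.

Our main result measures how far the expected value of $\log(1/p)$ falls below $n$ times the conditional mutual information (CMI). For regular alternatives, the shortfall is of order $n^{1/3}$ if $d=1$, $\sqrt{n\log n}$ if $d=2$, and $n^{1-1/d}$ if $d\ge3$. No conditionally valid test has a shortfall of smaller order, even if it is tailored to the alternative. For finite-valued $Y$, we also determine the optimal shortfall under unconditional validity, up to a logarithmic factor when $d=4$.

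## 1 Introduction

Causal discovery and variable selection require many CI tests, so they rely on $p$-values that are both valid and very small when dependence is present. Let $W_i=(X_i,Y_i,Z_i)$, $i\le n$, be i.i.d. with law $P$. The variables $X$ and $Y$ take values in Borel sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$, and $Z\in\mathbb R^d$. Bold letters denote whole samples. The problem is
$$H_0:X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1:X\not\!\perp\!\!\!\perp Y\mid Z .$$

Li et al. [1, Theorems 2–4] state that their test has asymptotic level $\alpha$ and power tending to one. The level is derived from a bound conditional on $(\mathbf Y,\mathbf Z)$. The power statement needs compact support and bounded densities, and gives no rate.

To measure power more finely, write $I=I(X;Y|Z)$ and define the *deficiency* of a $p$-value by
$$\mathrm{Def}_n(p)=nI-E_P\log(1/p).$$
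If the law of $X$ given $Z$ is known, the oracle likelihood ratio gives a $p$-value with deficiency at most zero. We determine the best order when this law is only known to be Lipschitz:

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| valid given $(\mathbf Y,\mathbf Z)$: $r_n$ | $n^{1/3}$ | $\sqrt{n\log n}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{1-1/d}$ |
| valid unconditionally: $u_n$ | $n^{1/3}$ | $n^{1/2}$ | $n^{3/5}$ | $n^{2/3}$ | $n^{1-1/(d-1)}$ |

The table defines $r_n$ and $u_n$. The first row is attained by a classifier-based nearest-neighbor test that does not split the data. The second row is attained, for finite $\mathcal Y$, by a test tailored to $P$, with an extra factor $(\log n)^{4/3}$ when $d=4$. Both lower bounds hold at each individual alternative.

## 2 Related Work

### 2.1 CMI as a measure of evidence

Classifier-based CMI estimation is developed in [2]. Comparing tests by the decay of their $p$-values goes back to Bahadur [3]. When all three variables are finite, Tomamichel and Hayashi [4] give error exponents and second-order expansions for testing against CI. When the law of $X$ given $Z$ is known, Grünwald, Henzi and Lardy [5] identify CMI as the optimal growth rate of evidence. Ram and Ramdas [6] and Degenne and Serré [7] obtain optimal first-order rates for very general composite nulls. We therefore do not claim the leading term $nI$ as new. Our contribution is the exact order of the next term when $Z$ is continuous and the conditional law is unknown.

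### 2.2 CI testing

Some restriction on the null is necessary, both for uniform level [8] and for pointwise level combined with consistency [9]. Minimax separation rates under smoothness appear in [10]. Kim et al. [11] and Chen, Hore and Barber [12] prove approximate validity of local permutation tests. For example, [12] bounds the excess error by $4n\ell^2h^2$ when both conditional laws are $\ell$-Lipschitz and the bins have diameter $h$. That paper also gives sharper bounds for additive statistics and compares power with an oracle up to constants. Boeken et al. [13] show that consistent tests with uniform error control exist when just one conditional law is equicontinuous. To our knowledge, none of these works determines the deficiency.

Our test is assembled from known ideas:

- The local normalization is that of InfoNCE [14], and its validity rests on the averaging argument of [15].
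- Subtracting a worst-case Lipschitz bias follows [16].
- The complexity penalty follows [17].
- The grouping rule resembles microaggregation [18].

The first row of the table comes from optimal matching [19], and parallels the behavior of minimum contrast estimators over large classes [20].

## 3 Nearest-Neighbor Local Normalization Based CI Testing

### 3.1 Classifier-based statistic

Algorithm 3 of [1] replaces each $X_i$, independently, by the $X$-value of a random neighbor. It then ranks the observed statistic among $B$ resampled copies. The proof of [1, Theorem 3] uses no property of the statistic, and in that generality the bound fails.

**Proposition 1.** *Let $X,Y,Z$ be independent and standard Gaussian, let $k\ge2$, and let the statistic be the number of distinct entries of $\mathbf X$. Then the resampling $p$-value equals $1/(B+1)$ with probability at least $1-B(3/4)^n$.*

Assumptions 1 and 2 of [1] hold in this example, and the total variation term in their bound is zero. The proposition does not settle the level of their particular statistic, but it shows that a different argument is needed. We change both the neighborhoods and the calibration.

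> **Algorithm 1 (Nearest-neighbor blocks).** Repeat until every index is assigned, breaking ties by index:
>
> 1. Take as center the unassigned index $c$ with the smallest $\|Z_c\|$.
> 2. Form a block $b$ from $c$ and its $k-1$ nearest unassigned neighbors, or all that remain.
> 3. Record the radius $\rho_b=\max_{i\in b}\|Z_i-Z_c\|$.

A *classifier* is a Borel function $L(x,y,z)$ bounded away from $0$ and $\infty$, interpreted as predicted odds. For $i\in b$, put
$$\bar L_b(x)=\frac1{|b|}\sum_{j\in b}L(x,Y_j,Z_j),\qquad R_i(x)=\frac{L(x,Y_i,Z_i)}{\bar L_b(x)},\qquad S(L)=\sum_{i=1}^n\log R_i(X_i).$$
Each observation is thus compared with all pseudo-samples $(X_i,Y_j,Z_j)$ from its block. By construction,
$$\sum_{i\in b}\{R_i(x)-1\}=0\quad\text{for every }x.\tag{1}$$

### 3.2 The proposed CI testing procedure

For $\ell>0$, let $\Delta(L)=\sum_b\Delta_b(L)$, where
$$\Delta_b(L)=\sup\Big\{\sum_{i\in b}\int(R_i-1)\,dq_i:\ d_{TV}(q_i,q_j)\le\ell\|Z_i-Z_j\|\text{ for }i,j\in b\Big\}\tag{2}$$
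and the $q_i$ are probability measures on $\mathcal X$.

It suffices to use finitely supported $q_i$. Indeed, take a finite partition on whose cells all $R_i$ are nearly constant. Moving the mass of each cell to one of its points does not increase total variation distances. In particular, $\Delta_b$ is a supremum of a Borel function over a Borel set, so it is universally measurable. For tree classifiers, (2) is a linear program.

> **Algorithm 2 (The test).** Input: $k$, $\ell$, $\alpha$, and a countable family $\mathcal L$ of classifiers with code lengths $\lambda$ satisfying $\sum_Le^{-\lambda(L)}\le1$.
>
> 1. Form blocks by Algorithm 1.
> 2. Compute $T=\sup_{L\in\mathcal L}\{S(L)-\Delta(L)-\lambda(L)\}$.
> 3. Set $p=\min(1,e^{-T})$, and reject $H_0$ if $p\le\alpha$.

Replacing the supremum by any member of $\mathcal L$ trained on the full sample can only increase $p$, so it preserves validity. The power results concern the supremum itself.

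## 4 Theoretical Results

Proofs are given in the Supplementary Materials. Let $\mu_z$ be the law of $X$ given $Z=z$. Let $P_0$ keep the $(Y,Z)$-marginal of $P$ and draw $X$ from $\mu_Z$, so that $I=D_{KL}(P\|P_0)$. We begin with the geometry of the blocks.

**Lemma 2.** *(a) For $R,t>0$, at most $k(1+2R/t)^d$ indices satisfy $\|Z_i\|\le R$ and belong to a block of radius greater than $t$.*

*(b) If all $Z_i\in[0,1]^d$, then $\sum_b\rho_b\le C_d\lceil n/k\rceil^{1-1/d}$.*

**Assumption S($\ell$) (Smoothness of $X$ given $Z$).** We have $d_{TV}(\mu_z,\mu_w)\le\ell\|z-w\|$ for all $z,w$ in a Borel set that contains $Z$ almost surely.

**Remark 1.** Assumption 1 of [1] implies S($\sqrt\beta/2$). It gives $D_{KL}(\mu_z\|\mu_w)\le\beta\|z-w\|^2/2$ for $\|z-w\|\le\epsilon$ by Taylor's formula. Now apply Pinsker's inequality and subdivide longer segments.

A possibly randomized $p$-value $p'$ is *valid* if $Q(p'\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$ and every null $Q$ satisfying S($\ell$). It is *conditionally valid* if the same inequality holds almost surely given $(\mathbf Y,\mathbf Z)$.

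**Theorem 3.** *For all $n$, $d$, $k$ and $\mathcal L$, the $p$-value of Algorithm 2 is conditionally valid.*

For $m\ge1$, partition each of the three Euclidean spaces into the dyadic cubes of side $2^{-m}$ with coordinates in $[-m,m)$, plus one remaining cell. A *step classifier* has a constant positive rational value on each product cell, for some $m$. Put $I_k=D_{KL}\big(P\,\|\,k^{-1}P+(1-k^{-1})P_0\big)$ and $I_\infty=I$. Under $H_1$, we have $I_k>0$ for every $k\ge2$.

**Theorem 4.** *Let $\mathcal L$ contain all step classifiers. Run Algorithm 2 with $k_n\to k\in\{2,3,\dots,\infty\}$ and $k_n(1+\ell_n)^d=o(n)$. For every $P$ in $H_1$ and every $r\in(0,I_k)$, there is $c>0$ such that, for large $n$,*
$$P(p>e^{-nr})\le e^{-cn}.$$

**Remark 2.** If the smoothness constant is unknown, let $\ell_n\to\infty$ slowly. Every null satisfying Assumption 1 of [1] then has type I error at most $\alpha$ for all large $n$. Every alternative has exponentially small type II error. Thus both asymptotic conclusions of [1] hold for Algorithm 2, without their Assumptions 2 and (A1)–(A5).

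We now turn to the main results.

**Assumption R (Regular alternative).** We have $Z\in[0,1]^d$ and $\mathcal X\subset[0,1]^{d_x}$. Relative to some probability measure, $Y$ has a conditional density $f(y|x,z)\in[1/M,M]$ that is $M$-Lipschitz in $x$.

This assumption requires no smoothness in $y$ or $z$. Define the optimal classifier, the oracle log-likelihood ratio and the approximation error by
$$L^*=\frac{f(y|x,z)}{\int f(y|x',z)\,\mu_z(dx')}=\frac{dP}{dP_0},\qquad S^*=\sum_{i=1}^n\log L^*(W_i),\qquad \eta(L)=\sup\Big|\log\frac L{L^*}\Big|.$$
The supremum is over $\mathcal X\times\mathcal Y\times[0,1]^d$, and we set $L^*=1$ elsewhere. Note that $ES^*=nI$.

**Theorem 5.** *Let $P$ satisfy S($\ell$) and R, let $n\ge2$, and take $k=\lceil n^{2/(d+2)}\rceil$. Then Algorithm 2 satisfies*
$$\mathrm{Def}_n(p)\le E\big|\log(1/p)-S^*\big|\le C(1+\ell)\Big[r_n+\inf_{L\in\mathcal L:\ \eta(L)\le1}\{n\eta(L)^2+\lambda(L)\}\Big],\tag{3}$$
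*where $C$ depends only on $d$, $d_x$ and $M$.*

The infimum is the cost of learning the classifier. It vanishes if $\mathcal L=\{L^*\}$ and $\lambda=0$, and it is $O(r_n)$ in the scenarios of Section 5.

**Theorem 6.** *Let $0<I<\infty$, let $P$ satisfy S($\ell_0$) for some $\ell_0<\ell$, and let $Z$ have a Lebesgue density. There are $c>0$ and $n_0$, depending only on $P$ and $\ell$, such that for $n\ge n_0$:*

*(a) every conditionally valid $p'$ has $\mathrm{Def}_n(p')\ge c\,r_n$;*

*(b) every valid $p'$ has $\mathrm{Def}_n(p')\ge c\,u_n$.*

The reason for (a) is that a conditionally valid test must also be valid for a Lipschitz law of $X$ given $Z$ that happens to fit the observed $\mathbf Y$. The quality of the best such fit is a matching cost.

**Theorem 7.** *Let $P$ satisfy S($\ell$) and R, with $\mathcal Y$ finite and $L^*$ Lipschitz in $z\in[0,1]^d$ uniformly in $(x,y)$. There are valid $p$-values $p'$, depending on $P$, with $\mathrm{Def}_n(p')=O(u_n)$ if $d\ne4$, and $\mathrm{Def}_n(p')=O(u_n(\log n)^{4/3})$ if $d=4$.*

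**Remark 3.** For alternatives covered by both Theorems 6 and 7, conditional validity costs at most a constant factor when $d=1$. It costs a factor $\sqrt{\log n}$ when $d=2$, and a power of $n$ when $d\ge3$.

## 5 Examples

**Scenario I: parametric classifiers.** Suppose $L^*$ belongs to a family $\{L_\theta\}$ indexed by a bounded subset of a Euclidean space, with $\log L_\theta$ Lipschitz in $\theta$ in the supremum norm. This covers correctly specified classifiers satisfying (A3) and (A4) of [1]. Let $\mathcal L$ contain a $2^{-m}$-net for each $m$, with code lengths $O(m)$. Taking $2^{-m}\asymp n^{-1/2}$ makes the infimum in (3) $O(\log n)$.

**Scenario II: unknown Lipschitz tables.** Suppose $\mathcal X$ and $\mathcal Y$ are finite, $Z\in[0,1]^d$, and $P(x,y|z)$ is positive and Lipschitz on the cube. Then $\log L^*$ is bounded by $j$ and $j$-Lipschitz in $z$ for some integer $j$. Such functions have $2^{-m}$-nets of size at most $\exp(C_j2^{md})$ [21]. Let $\mathcal L$ contain the exponentials of all these nets, with code lengths $C_j2^{md}+2\log(jm)+C$. Taking $2^{-m}\asymp n^{-1/(d+2)}$ makes the infimum $O(n^{d/(d+2)})=O(r_n)$.

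In either scenario, we may add the step classifiers at a constant cost in code length. A single test is then conditionally valid and consistent against all alternatives. It has $\mathrm{Def}_n(p)\asymp r_n$ at every alternative in the scenario that meets the hypotheses of Theorems 5 and 6.

## 6 Conclusion

Local normalization with a transport penalty gives a nearest-neighbor classifier test with finite-sample conditional level and a deficiency of optimal order. Three questions remain open: the leading constants, the logarithmic gap at $d=4$, and whether $u_n$ can be attained without knowing $P$. We have not studied the running time or empirical performance of the test.

# Supplementary Materials

## A Theoretical results

Positive constants $c,C$ may change from line to line and never depend on $n$. The norm $\|\cdot\|_1$ is the variation norm, so $\|q-q'\|_1=2d_{TV}(q,q')$. Put $\omega(0)=0$ and, for $t\ge1$,
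$$\omega(t)=\sqrt t\quad(d=1),\qquad \omega(t)=\sqrt{t\log(2t)}\quad(d=2),\qquad \omega(t)=t^{1-1/d}\quad(d\ge3).$$
The ratio $\omega(t)/\sqrt t$ is nondecreasing.

### A.1 Proofs of Proposition 1 and Lemma 2

*Proof of Proposition 1.* Almost surely the $X_i$ are distinct and all neighborhoods have the same size $K\ge2$. Here $K$ is $k$ or $k+1$, depending on whether a point counts as its own neighbor. A resample has $n$ distinct entries only if the selected indices form a permutation.

By Bregman's inequality, a zero–one matrix with row sums $K$ has permanent at most $(K!)^{n/K}$. The probability of selecting a permutation is therefore at most
$$\{(K!)^{1/K}/K\}^n\le\{(K+1)/(2K)\}^n\le(3/4)^n.$$
A union bound over the $B$ resamples finishes the proof. ∎

*Proof of Lemma 2.* A point still unassigned after $b$ is formed lies at distance at least $\rho_b$ from the center of $b$. Hence the centers of blocks with radius greater than $t$ are more than $t$ apart. By comparing volumes, at most $(1+2R/t)^d$ of them have norm at most $R$. A center has the smallest norm in its block, which gives (a).

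For (b), if $d=1$ the blocks consist of consecutive order statistics, so $\sum_b\rho_b\le1$. If $d\ge2$ and $t\le\sqrt d$, at most $\min(\lceil n/k\rceil,Ct^{-d})$ radii exceed $t$. Integrate over $t$. ∎

### A.2 Proof of Theorem 3

*Proof.* Under $H_0$, given $(\mathbf Y,\mathbf Z)$, the $X_i$ are independent with laws $\mu_{Z_i}$, and the functions $R_i$ are fixed. Since $u\le e^{u-1}$,
$$E[e^{S(L)}\mid\mathbf Y,\mathbf Z]=\prod_i\int R_i\,d\mu_{Z_i}\le\exp\Big\{\sum_i\int(R_i-1)\,d\mu_{Z_i}\Big\}.\tag{4}$$
By S($\ell$), the right side is at most $e^{\Delta(L)}$. Bounding the supremum by a sum gives
$$E[e^T\mid\mathbf Y,\mathbf Z]\le\sum_Le^{-\lambda(L)}\le1.$$
The claim follows from Markov's inequality. ∎

### A.3 Proof of Theorem 4

*Proof.* Write $A_n\approx B_n$ if $P(|A_n-B_n|>\delta n)$ decays exponentially for every $\delta>0$. Let $P'=k^{-1}P+(1-k^{-1})P_0$, with $1/\infty=0$.

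KL divergence is the limit of its restrictions to an increasing generating sequence of finite partitions. On a finite partition, it is the supremum of $E_P\log L-E_{P'}L+1$ over positive rational $L$. We can therefore fix a step classifier, with values in some interval $[1/M,M]$, such that
$$E_P\log L-E_{P'}L+1>r.\tag{5}$$

**Step 1: most blocks are small.** Fix $\delta,t>0$ and choose $R$ with $P(\|Z\|>R)<\delta$. By Hoeffding's inequality and Lemma 2(a), outside an exponentially unlikely event, at most $3\delta n$ indices belong to blocks of radius greater than $t/(1+\ell_n)$.

By (1), we may replace $q_i$ in the objective of (2) by $q_i-q_c$, where $c$ is the center. Since $0\le R_i\le M^2$, this gives $\Delta_b(L)\le M^2|b|\min(1,\ell_n\rho_b)$. Hence $\Delta(L)\approx0$. For the same reason,
$$D_n(g):=\sum_b|b|^{-1}\sum_{i,j\in b}|g(Z_i)-g(Z_j)|\approx0$$
for every bounded uniformly continuous $g$.

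This extends to bounded Borel $g$. Choose a bounded uniformly continuous $g'$ with $E|g-g'|(Z)$ small, use $D_n(g)\le D_n(g')+2\sum_i|g-g'|(Z_i)$, and apply Hoeffding's inequality.

**Step 2: the normalizer.** Let $U_n=\sum_b\sum_{i\in b}\bar L_b(X_i)$. Given $\mathbf Z$, changing one pair $(X_i,Y_i)$ changes $U_n$ by at most $2M$. McDiarmid's inequality gives $U_n\approx E[U_n|\mathbf Z]$.

Write $L=\sum_aF_a(x)G_a(y,z)$ as a finite sum with bounded factors. Let $\bar F_a(z)$ and $\bar G_a(z)$ be their conditional means given $Z=z$. For $i\ne j$,
$$E[L(X_i,Y_j,Z_j)|\mathbf Z]=\sum_a\bar F_a(Z_i)\bar G_a(Z_j).$$
Replacing $\bar F_a(Z_i)$ by $\bar F_a(Z_j)$ changes $E[U_n|\mathbf Z]$ by at most $C\sum_aD_n(\bar F_a)\approx0$. The last block contributes $O(k_n)=o(n)$. By Hoeffding's inequality once more,
$$U_n\approx\sum_j\big\{k_n^{-1}E_P[L|Z=Z_j]+(1-k_n^{-1})E_{P_0}[L|Z=Z_j]\big\}\approx nE_{P'}L.$$

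**Step 3: conclusion.** Since $\log u\le u-1$,
$$T\ge\sum_i\log L(W_i)-U_n+n-\Delta(L)-\lambda(L)\approx n(E_P\log L-E_{P'}L+1).$$
Together with (5), this proves the theorem. ∎

### A.4 Proof of Theorem 5

We bound the penalty by means of a vector field, in the spirit of [23].

**Lemma 8.** *Let $z_1,\dots,z_t$ lie in a closed ball $D$ of radius $\rho$. Let $\zeta_1,\dots,\zeta_t$ be independent centered random functions on $\mathcal X\subset[0,1]^{d_x}$, each bounded by $K$ and $K$-Lipschitz. Then*
$$E\sup\sum_i\int\zeta_i\,d\nu_i\le C_{d,d_x}K\rho\,\omega(t),$$
*where the supremum is over finitely supported signed measures with $\|\nu_i\|_1\le2\rho$ and $\|\nu_i-\nu_j\|_1\le\|z_i-z_j\|$.*

*Proof.* We may assume $\rho>0$. For fixed real numbers $a_i$, Hoeffding's lemma shows that $\sum_ia_i\zeta_i(x)$ has sub-Gaussian increments in the metric $K\|a\|_2\|x-x'\|$. Dudley's entropy bound gives
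$$E\Big\|\sum_ia_i\zeta_i\Big\|_\infty\le CK\|a\|_2.\tag{6}$$

A 1-Lipschitz map from a subset of $\mathbb R^d$ into a Banach space has a $C_d$-Lipschitz extension to $\mathbb R^d$ [22]. Extend $z_i\mapsto\nu_i$ in this way to a map $F$ into the signed measures on the finite union of the supports. Then $\|\partial_sF\|_1\le C$ almost everywhere, and the average $F_D$ of $F$ over $D$ satisfies $\|F_D\|_1\le C\rho$.

For $w\in D$ and a unit vector $e$, let $\varrho(e)$ be the length of the part of the ray from $w$ in direction $e$ that lies in $D$. Integration along rays gives
$$F(w)-F_D=\sum_{s=1}^d\int_D\Gamma_s(z,w)\,\partial_sF(z)\,dz,\qquad \Gamma(w+ue,w)=-\frac{\varrho(e)^d-u^d}{d\,|D|\,u^{d-1}}\,e.$$
In particular $\|\Gamma(z,w)\|\le C\|z-w\|^{1-d}$. The supremum in the lemma is therefore at most
$$C\rho\Big\|\sum_i\zeta_i\Big\|_\infty+C\sum_s\int_D\Big\|\sum_i\Gamma_s(z,z_i)\zeta_i\Big\|_\infty dz.$$
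By (6), the first term has mean at most $CK\rho\sqrt t$.

Put $\tau=\rho t^{-1/d}$. In the integral, the terms with $\|z-z_i\|\le\tau$ contribute at most $CKt\tau$. By (6) and Cauchy–Schwarz, the remaining terms contribute in expectation at most
$$CK\Big(\rho^d\,t\int_\tau^{2\rho}u^{1-d}\,du\Big)^{1/2}.$$
Each of these three bounds is at most $CK\rho\,\omega(t)$. ∎

*Proof of Theorem 5.* Fix $L\in\mathcal L$ with $\eta=\eta(L)\le1$. By Assumption R, $L^*$ takes values in $[M^{-2},M^2]$ and is $M^2$-Lipschitz in $x$. Moreover $E[L^*(x,Y,Z)|Z]=1$ for every $x$. Thus, given $\mathbf Z$, the functions
$$\zeta_i(x)=L^*(x,Y_i,Z_i)-1$$
satisfy the hypotheses of Lemma 8. Fix a block $b$ of size $t$ with center $c$, and write $\bar\zeta_b=t^{-1}\sum_{i\in b}\zeta_i$.

**Step 1: the penalty.** Since $|L-L^*|\le C\eta$ and $1/\bar L_b\le eM^2$,
$$\big|R_i-1-\zeta_i/\bar L_b\big|\le C(\eta+\|\bar\zeta_b\|_\infty).$$
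By (1), replace $q_i$ in the objective of (2) by $q_i-q_c$, whose norm is at most $2\ell\rho_b$. The measures $\nu_i=(q_i-q_c)/(2\ell eM^2\bar L_b)$ are admissible in Lemma 8. That lemma and (6) give
$$E[\Delta_b(L)|\mathbf Z]\le C\ell\rho_b\{\omega(k)+k\eta\}.\tag{7}$$

**Step 2: the statistic.** Let $\phi=\log(L/L^*)$ and $g_j(x)=E[L(x,Y_j,Z_j)|Z_j]-1$. Then $|g_j|\le e^\eta-1\le2\eta$. Since $u\ge e^u-1-u^2$ for $|u|\le1$, and $L^*=dP/dP_0$,
$$E[\phi(W_i)|\mathbf Z]\ge\int g_i\,d\mu_{Z_i}-\eta^2.$$
Using $\log u\le u-1$ and treating the term $j=i$ separately,
$$E[\log\bar L_b(X_i)|\mathbf Z]\le\frac1t\sum_{j\in b}\int g_j\,d\mu_{Z_i}+\frac Ct.$$
Subtract the first inequality from the second and sum over $i\in b$. The integrals combine into $t^{-1}\sum_{i,j}\int g_j\,d(\mu_{Z_i}-\mu_{Z_j})$, which is at most $8t\eta\ell\rho_b$. Hence
$$E\Big[\sum_{i\in b}\log\frac{L^*(W_i)}{R_i(X_i)}\,\Big|\,\mathbf Z\Big]\le C+t\eta^2+8t\eta\ell\rho_b.\tag{8}$$

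**Step 3: summation.** There are $N\le2n^{d/(d+2)}\le Cr_n$ blocks. By (7), (8) and Lemma 2(b),
$$E[S^*-S(L)+\Delta(L)]\le CN+n\eta^2+C\ell\{\omega(k)+k\eta\}N^{1-1/d}.$$
Our choice of $k$ gives $\omega(k)N^{1-1/d}\le Cr_n$ and
$$k\eta N^{1-1/d}\le C\eta\,n^{(d+1)/(d+2)}\le C(n\eta^2+n^{d/(d+2)}).$$
Let $V=\log(1/p)-S^*$. Since $\log(1/p)\ge T$, we obtain
$$-EV\le C(1+\ell)\{r_n+n\eta^2+\lambda(L)\}.$$

Finally, $P_0$ is a null satisfying S($\ell$). Section A.2 gives $E_Pe^V=E_{P_0}[1/p]\le1+E_{P_0}e^T\le2$. Hence $EV_+\le2$ and $E|V|\le4-EV$. Taking the infimum over $L$ proves (3). ∎

### A.5 Proof of Theorem 6

Let $\mathcal F$ be the class of 1-Lipschitz functions on $[0,1]^d$ that vanish at the origin.

**Lemma 9.** *There are $\delta\in(0,1/2)$, $c>0$ and $m_0$, depending only on $d$, with the following property. Let $(U_i,\xi_i)$, $i\le m$, be i.i.d., with $m\ge m_0$. Suppose $U_i$ is uniform on a subset of $[0,1]^d$ of measure at least $1-\delta$, and that $|\xi_i|\le1$, $E[\xi_i|U_i]=0$ and $E[|\xi_i|\mid U_i]\ge c_0$. Then*
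$$E\sup_{f\in\mathcal F}\sum_i\xi_if(U_i)\ge c\,c_0\,\omega(m).$$

*Proof.* For a list of points $u$, put $\mathrm{Rad}(u)=E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_if(u_i)$, where the $\sigma_i$ are independent uniform signs. Let $\xi_i'$ be a conditionally independent copy of $\xi_i$ given $U_i$. Since $\mathcal F=-\mathcal F$,
$$2E\sup_f\sum_i\xi_if(U_i)\ge E\sup_f\sum_i\sigma_i|\xi_i-\xi_i'|f(U_i)\ge c_0\,E\,\mathrm{Rad}(U).$$
The last step uses Jensen's inequality, the bound $E[|\xi_i-\xi_i'|\mid U_i]\ge c_0$, and the contraction principle.

Let $V,V'$ be independent uniform samples of size $m$ from the whole cube. For large $m$, their optimal matching has expected total length at least $c\,\omega(m)$. For $d=2$ this is the theorem of [19]. For $d=1$ it follows by comparing sample means, and for $d\ge3$ from nearest-neighbor distances. By Kantorovich duality, this length equals $\sup_f\sum_i\{f(V_i)-f(V_i')\}$. Symmetrization then gives $E\,\mathrm{Rad}(V)\ge c\,\omega(m)$.

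Couple the samples so that $U_i=V_i$ whenever $V_i$ lies in the given subset. The number $J$ of other indices has mean at most $\delta m$. The functional $\mathrm{Rad}$ is monotone and subadditive in the list of points. By Lemma 8 with $\mathcal X$ a single point, it is at most $C\omega(J)$ on any $J$ points. Since $\omega(J)\le\sqrt{J/m}\,\omega(m)$,
$$E\,\mathrm{Rad}(U)\ge E\,\mathrm{Rad}(V)-CE\omega(J)\ge(c-C\sqrt\delta)\,\omega(m).$$
Now take $\delta$ small. ∎

*Proof of Theorem 6.* We first prepare three tools.

**An information bound.** Suppose that $\mathbb Q(p'\le\alpha)\le\alpha$ for all $\alpha$. Then $E_{\mathbb Q}(1/p')^{1-1/n}\le n$. The Donsker–Varadhan inequality gives, for any law $\mathbb P$,
$$(1-1/n)\,E_{\mathbb P}\log(1/p')\le D_{KL}(\mathbb P\|\mathbb Q)+\log n.\tag{9}$$
Thus a divergence of at most $nI-G$, with $G\ge0$, implies
$$\mathrm{Def}_n(p')\ge G-2I-2\log n.\tag{10}$$

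**Perturbed nulls.** Since CI fails, there is a Borel set $A$ such that
$$a(x,z)=\mathbf 1_A(x)-\mu_z(A),\qquad\xi(Y,Z)=E[a(X,Z)|Y,Z]$$
satisfy $E\xi^2>0$. We have $|a|,|\xi|\le1$ and $E[\xi|Z]=0$. Put $v(Z)=E[\xi^2|Z]=E[a\xi|Z]$, and write $a_i,\xi_i$ for the sample values.

If $\theta$ is $\kappa_0$-Lipschitz and $|\theta|\le\kappa_0\le1/2$, then $\mu_z^\theta=\{1+\theta(z)a(\cdot,z)\}\mu_z$ is a probability measure. On the set where S($\ell_0$) holds,
$$\|\mu_z^\theta-\mu_w^\theta\|_1\le(2\ell_0+\kappa_0+3\kappa_0\ell_0)\|z-w\|.$$
Fix $\kappa_0$ small enough that $\mu^\theta$ satisfies S($\ell$). Below, $\kappa\le\kappa_0/(2\sqrt d)$ is a small constant.

**Good cubes.** Let $f_Z$ be the density of $Z$. Choose $c_0>0$ and a bounded Borel set $H$ of positive Lebesgue measure on which $f_Z\ge c_0$ and $v\ge c_0$. Take $\delta$ from Lemma 9. For small $h$, there is a finite family $\mathcal D$ of at least $ch^{-d}$ grid cubes of side $h$, mutually at distance at least $h$, such that
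$$|H\cap D|\ge(1-\delta)h^d,\qquad P(Z\in D)\le Ch^d\qquad(D\in\mathcal D).$$
Indeed, the grid averages of $\mathbf 1_H$ converge to $\mathbf 1_H$ in $L^1$, so at least $|H|h^{-d}/2$ cubes have the first property. At most $h^{-d}/C$ cubes violate the second. Take $C$ large and keep the largest of the $2^d$ parity classes. Let $\iota_D$ be the translation and dilation taking $D$ onto the unit cube.

**Part (a).** Set $h=n^{-1/(d+2)}$ and $m=\lfloor c_0nh^d/4\rfloor$. Independently mark observation $i$ with probability $c_0\mathbf 1_H(Z_i)/f_Z(Z_i)$. Call $D\in\mathcal D$ *full* if it contains at least $m$ marked points. The number of marked points in $D$ is binomial with mean at least $2m$, so $D$ is full with probability at least $1/2$ for large $n$.

For a full cube, let $J_D$ consist of its first $m$ marked indices. Condition on which indices are marked and which cubes contain them. Then the pairs $(\iota_D(Z_i),\xi_i)$, $i\in J_D$, satisfy the hypotheses of Lemma 9.

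From a fixed dense sequence in $\mathcal F$, let $f_D$ be the first function that maximizes $\sum_{i\in J_D}\xi_if(\iota_D(Z_i))$ to within $1$. Put $f_D=0$ if $D$ is not full. Define $\theta=\kappa h\,f_D\circ\iota_D$ on each $D\in\mathcal D$. Because the cubes are separated, $\theta$ is $2\sqrt d\,\kappa$-Lipschitz and bounded by $\sqrt d\,\kappa h$. Extend it to $\mathbb R^d$ with the same bounds, using McShane's formula and truncation.

Only countably many functions $\theta$ can arise. Each defines a null with kernel $\mu^\theta$ and the same $(Y,Z)$-marginal as $P$. So, for almost every $(\mathbf Y,\mathbf Z)$, the $p$-value $p'$ is valid under $\bigotimes_i\mu^\theta_{Z_i}$ simultaneously for all these $\theta$. We may therefore apply (9) conditionally on $(\mathbf Y,\mathbf Z)$ and the marks, with the selected $\theta$. The average conditional divergence is $nI-G$, where
$$G=E\sum_i\log\{1+\theta(Z_i)a_i\}\ge E\sum_i\theta(Z_i)\xi_i-d\kappa^2nh^2.$$
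Here we used $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

Given $\mathbf Z$ and the marks, $\theta$ depends only on the $Y_i$ with $i\in\bigcup_DJ_D$. The other indices therefore contribute zero to the last expectation. Lemma 9 gives, for large $n$,
$$G\ge c\kappa h^{1-d}\omega(m)-d\kappa^2n^{d/(d+2)}\ge(c\kappa-d\kappa^2)\,r_n.$$
Choose $\kappa$ small and apply (10).

**Part (b).** We perturb both conditional laws with shared random signs, as in [24]. On $D\in\mathcal D$, let $\psi(z)=\mathrm{dist}(z,\partial D)/h$. Then $\psi\ge1/(8d)$ on a subset of $H\cap D$ of measure at least $h^d/4$.

Fix a function $\tau$ with values in $[0,1/2]$. For signs $(\sigma_D)$, define a null that keeps the law of $Z$ and equals $P_0$ outside the cubes. On $D$, multiply the conditional law of $X$ by $1+\sigma_D\kappa h\psi a$, and that of $Y$ by $1+\sigma_D\tau\xi$. Each of these nulls satisfies S($\ell$).

Let $\mathbb Q$ be the uniform mixture of their $n$-fold products, so that $p'$ is valid under $\mathbb Q$. Then $D_{KL}(P^n\|\mathbb Q)=nI-G$ with $G=\sum_DE\log\Lambda_D$, where
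$$\Lambda_D=\frac12\sum_{\sigma=\pm1}\prod_i(1+\sigma s_i)(1+\sigma t_i),$$
$$s_i=\kappa h\psi(Z_i)a_i\mathbf 1_D(Z_i),\qquad t_i=\tau(Z_i)\xi_i\mathbf 1_D(Z_i).$$

*First choice.* Take $h=n^{-1/(d+2)}$ and $\tau=\kappa h\psi$, and put $V=\sum_i(s_i+t_i)$. We use $\log(1+u)\ge u-u^2/2-|u|^3$ for $|u|\le1/2$, and $\log\cosh u\ge u^2/2-u^4/12$. The summands of $V$ are i.i.d. and centered, and $nh^{d+2}=1$. Hence
$$E\log\Lambda_D\ge nE[s_1t_1]-\tfrac1{12}EV^4-nE(|s_1|^3+|t_1|^3)\ge c\kappa^2-C\kappa^4-Ch.$$
For small $\kappa$ and large $n$, this gives $G\ge ch^{-d}=cn^{d/(d+2)}$.

*Second choice, for $d\ge5$.* Fix $\kappa$, and take $\tau=1/2$ and $h=\varepsilon n^{-1/(d-1)}$. Let $n_D$ be the number of observations in $D$. If $n_D=1$, then $\Lambda_D=1+s_it_i$ for that observation. In every case $\Lambda_D\ge4^{-n_D}$. It follows that
$$\log\Lambda_D\ge\sum_i(s_it_i-s_i^2t_i^2)-2n_D(n_D-1).$$
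Taking expectations,
$$E\log\Lambda_D\ge cnh^{d+1}-Cnh^{d+2}-Cn^2h^{2d}=nh^{d+1}(c-Ch-C\varepsilon^{d-1}).$$
For small $\varepsilon$ and large $n$, this gives $G\ge cnh\ge cn^{1-1/(d-1)}$.

With either choice, (10) completes the proof. ∎

### A.6 Proof of Theorem 7

We use the following result of [25]. Given a known law on $m$ points, there is a test that distinguishes it from all laws at total variation distance at least $\varepsilon$, with both error probabilities at most $e^{-t}$, whenever $t\ge1$ and
$$n\varepsilon^2\ge C(\sqrt{mt}+t).\tag{11}$$
We apply it at several scales, as in [26].

*Proof.* Let $\gamma=u_n/n$, multiplied by $(\log n)^{4/3}$ if $d=4$. Let $h_0$ be the largest power of two not exceeding $n^{-1/(d+2)}$. For large $n$, we have $h_0^2\le\gamma\le h_0/2$. Below, $h$ ranges over the powers of two in $[\gamma,h_0)$. Put
$$w_h=h/h_0+(n\gamma^3h^{d-4})^{-1/4}.$$
Then $\sum_hw_h\le C$. For $d\ne4$, the second terms form a geometric sequence bounded by $1$. For $d=4$, there are $O(\log n)$ of them, each equal to $1/\log n$.

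We set $p'=1$ if some $Z_i\notin[0,1]^d$. By conditioning, it is then enough to check validity for nulls $Q$ supported on the cube.

**Step 1: the bias under a fixed null.** Use the dyadic cubes of side $h_0$ to form the blocks, and take $L=L^*$. Write $\zeta=L^*-1$.

Let $q_z$ be the conditional law of $X$ under $Q$, which is Lipschitz on a $Q$-full set $\Omega$. At each dyadic scale $h\le h_0$, let $q^h_z$ be the value of $q$ at a fixed point of $\Omega$ in the cube of side $h$ containing $z$. A cube missing $\Omega$ inherits its parent's value, or an arbitrary value at scale $h_0$. Define
$$g(y,z)=\int\zeta(x,y,z)\,(q_z-q_z^{h_0})(dx),$$
so that $|g|\le Ch_0$ on $\Omega$. The identity $R_i-1-\zeta_i=-\bar\zeta_bR_i$, together with (1) and (4), gives
$$E_Q[e^{S(L^*)-\Delta'}\mid\mathbf Y,\mathbf Z]\le e^{\sum_ig(Y_i,Z_i)},\qquad \Delta'=2\ell\sqrt d\,M^4h_0\sum_b\Big\|\sum_{i\in b}\zeta_i\Big\|_\infty.\tag{12}$$
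The statistic $\Delta'$ does not depend on $Q$.

Let $g_h=\int\zeta\,d(q_z^h-q_z^{2h})$. Then $|g-\sum_hg_h|\le C\gamma$ on $\Omega$, while $|g_h|\le Ch$ and $E_Pg_h=0$. Since $\zeta$ is Lipschitz in $z$, the function $g_h(y,\cdot)$ varies by at most $Ch^2$ on each cube of side $h$.

Let $\varepsilon_h$ be the total variation distance between the laws under $P$ and $Q$ of the pair consisting of $Y$ and the cube of side $h$ containing $Z$. Then $E_Qg_h\le C(h\varepsilon_h+h^2)$. With $\vartheta=\max_hh\varepsilon_h/w_h$, we obtain
$$E_Qg\le C_1(\gamma+\vartheta),\tag{13}$$
where $C_1$ does not depend on $Q$.

**Step 2: screening out large biases.** Let $K$ be a large constant. For each $h$ and each power of two $\varepsilon\le1$ with $h\varepsilon\ge Kw_h\gamma$, test the law of the above pair against its law under $P$. Use distance $\varepsilon$ and $t=4C_1nh\varepsilon/w_h$. The definition of $w_h$ gives
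$$\frac t{n\varepsilon^2}\le\frac{4C_1h^2}{Kw_h^2\gamma}\le\frac{4C_1}K,\qquad \frac{h^{-d}t}{n^2\varepsilon^4}\le\frac{4C_1}{K^3w_h^4n\gamma^3h^{d-4}}\le\frac{4C_1}{K^3}.$$
So (11) holds with $m=|\mathcal Y|h^{-d}$ when $K$ is large.

Let $\mathcal T$ be the event that all these tests accept. There are $O(\log^2n)$ tests, each with $t\ge4C_1Kn\gamma$. Hence $P^n(\mathcal T^c)\le1/n$ for large $n$.

If $\vartheta>2K\gamma$, take the maximizing $h$ and the power of two $\varepsilon\in(\varepsilon_h/2,\varepsilon_h]$. This pair is among those tested, so $Q^n(\mathcal T)\le e^{-2C_1n\vartheta}$.

By (12), Cauchy–Schwarz and Hoeffding's lemma,
$$E_Q[e^{S(L^*)-\Delta'}\mathbf 1_{\mathcal T}]\le\exp(nE_Qg+Cnh_0^2)\,Q^n(\mathcal T)^{1/2}\le e^{C_2n\gamma}.$$
The last inequality follows from (13), whether or not $\vartheta>2K\gamma$, and $C_2$ does not depend on $Q$.

**Step 3: the $p$-value.** On $\mathcal T$, set
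$$p'=\min\big[1,\exp\{-S(L^*)+\Delta'+C_2n\gamma\}\big],$$
and set $p'=1$ otherwise. By Markov's inequality, $p'$ is valid.

Inequality (8) with $\eta=0$ holds for any blocks determined by $\mathbf Z$. It gives $E_PS(L^*)\ge nI-Ch_0^{-d}$. By (6) and Cauchy–Schwarz, $E_P\Delta'\le Ch_0(nh_0^{-d})^{1/2}$. Both error terms are $O(n^{d/(d+2)})$. Finally, $S(L^*)\le Cn$, so excluding $\mathcal T^c$ costs $O(1)$. Hence $\mathrm{Def}_n(p')\le Cn\gamma$. ∎
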